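\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\items}{\mathcal{M}}
\newcommand{\agents}{\mathcal{N}}
\newcommand{\groups}{\mathcal{G}}
\newcommand{\AS}{\mathit{AS}}
\newcommand{\val}{\mathrm{val}}

\newtheorem{theorem}{Theorem}[subsection]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[subsection]
\newtheorem{corollary}{Corollary}[subsection]
\newtheorem{lemma}{Lemma}[subsection]
\newtheorem{proposition}{Proposition}[subsection]
\newtheorem{fact}{Fact}[subsection]
\newtheorem{example}{Example}[section]

\title{On allocations that give nested groups their average share,\\
up to a constant number of items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the allocation of indivisible goods or chores to agents with arbitrary additive valuations, when the agents form a hierarchy (a laminar family) of protected groups. The welfare of a group is the sum of the values that its members receive. We compare it with the \emph{average share} of the group, which is the welfare that the group would have if every item were divided equally among all agents. This is the group proportional share of Feige and Tahan, with the average of the members' valuations in place of their maximum.

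We show that there is an order of the agents, computable in polynomial time, for which round robin gives every protected group its average share, up to an additive loss of 40 times the largest value (or cost) of an item. The constant does not depend on the number of agents, the number of items or the height of the hierarchy, whereas known rounding theorems give a logarithmic bound for deep hierarchies. The allocation is also envy-free up to one item among individuals. The group guarantee extends to all intervals of a linear order on the agents and, with constant 41, to arbitrary entitlements. No constant is possible for a union of three hierarchies.
\end{abstract}

\section{Introduction}

Recipients of scarce resources are often organized in layers. Clinics belong to cities and cities belong to regions. Researchers belong to laboratories, departments and faculties. The items go to individuals, who may disagree about what they are worth, but each unit in the organization may ask whether its members were treated fairly as a whole.

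Let us first recall what happens when there are no groups. There are $n$ agents and a set $\items$ of $m$ items, and agent $i$ has an additive valuation $v_i$. If the items are divisible, equal division gives her the proportional share $\frac1n v_i(\items)$. If they are indivisible, the agents can take turns picking items. This is the \emph{round robin} procedure, and it leaves every agent at most one item short of her proportional share.

Feige and Tahan~\cite{FT} added to this setting a family of \emph{protected groups}, which may intersect, and asked when every group can be given its fair share of welfare. They value an item for a group at the maximum of its values for the members. With this definition, a hierarchy of height $h$ can be guaranteed only a $\Theta(1/h)$ fraction of its proportional shares, even for divisible goods. They point out that this obstacle disappears if the maximum is replaced by the average, because equal division then gives every group exactly its share. We call the resulting benchmark the \emph{average share}.

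For indivisible goods, they show that under either definition no constant multiplicative approximation is possible, even for the less demanding anyprice share. Their constant factor guarantees for intersecting groups and indivisible items require identical or dichotomous valuations. This leaves the question of whether, for general additive valuations, all groups of a hierarchy can have the kind of additive guarantee that round robin gives to individuals. The following examples, stated for goods, show where the difficulty lies.

\begin{example}
{\bf Disjoint groups.} Treat each group as one agent, whose valuation is the average of those of its members. Standard rounding~\cite{BCKM} gives every group a bundle that is worth its average share up to one item. The group then hands each item to a member who values it most.
\end{example}

\begin{example}
{\bf A hierarchy.} One may try to repeat this step at every level. Suppose however that a region has two equally large cities, one of which wants only red items and the other only blue items. A bundle of red items can be perfectly adequate under the average valuation of the region, and yet be useless to the second city. A decision at the top level has to take into account all the levels below it, and the rounding errors of different levels might add up.
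\end{example}

\begin{example}\label{ex:age}
{\bf Age brackets.} Sort the agents by age, and protect every age bracket. Suppose that there are $t\le n$ goods, each worth~1 to everyone, so that round robin serves the first $t$ agents in the picking order. For $t=n/2$ and a random order, some bracket typically falls $\Omega(\sqrt n)$ goods short of its share. Carefully spreading the brackets over the order does not give a constant either. By a theorem of Schmidt~\cite{Schmidt}, for every order there is a $t$ for which some bracket falls $\Omega(\log n)$ goods short.
\end{example}

In this paper we show that if the picking order is chosen as a function of the valuations, then round robin loses only a constant number of items per group in all these examples.

\subsection{Definitions}

An instance has a set $\agents=\{1,\dots,n\}$ of agents, a set $\items$ of $m$ indivisible items, additive valuations $v_i:2^{\items}\to\mathbb{R}$, and a family $\groups$ of protected subsets of $\agents$. The items are \emph{goods} if all values are non-negative, and \emph{chores} if all values are non-positive. We also allow values of both signs. An allocation $A=(A_1,\dots,A_n)$ is a partition of $\items$, and the welfare of a group $G$ is $w_G(A)=\sum_{i\in G}v_i(A_i)$.

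\begin{definition}[average share]
The \emph{average share} of a group $G$ is
\[
\AS(G)=\frac1n\sum_{i\in G}v_i(\items).
\]
The \emph{shortfall} of $G$ in an allocation $A$ is $\AS(G)-w_G(A)$.
\end{definition}

Equivalently, $\AS(G)$ is a $\frac{|G|}{n}$ fraction of the value of $\items$ under the valuation $\frac1{|G|}\sum_{i\in G}v_i$. When the members of $G$ have identical valuations, it equals the proportional share of~\cite{FT}. We measure shortfalls in units of the largest item. Let
\[
\Delta_i=\max\Big\{0,\max_{e\in\items}v_i(e)\Big\}-\min\Big\{0,\min_{e\in\items}v_i(e)\Big\},
\qquad \Delta_G=\max_{i\in G}\Delta_i,\qquad \Delta=\Delta_{\agents}.
\]
For goods, $\Delta_i$ is the largest value of an item for agent $i$. For chores, it is the largest cost.

\begin{definition}[hierarchies and interval families]
A family $\groups$ is \emph{laminar}, or a \emph{hierarchy}, if every two of its groups are disjoint or nested. It is an \emph{interval family} if the agents can be numbered so that every group consists of consecutive agents.
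\end{definition}

Every hierarchy is an interval family: draw its containment tree, with the agents as leaves, and number the leaves from left to right. For an interval family we assume that the agents are numbered in such a way.

\begin{definition}[round robin]
Add dummy items of value~0 to all agents, until the number of items is a multiple of $n$. Given a \emph{picking order} of the agents, \emph{round robin} proceeds in rounds. In every round each agent, in this order, takes a remaining item of highest value to her. Ties are broken arbitrarily, and the dummy items are discarded at the end.
\end{definition}

An allocation is \emph{envy-free up to one item} (EF1) if for all agents $i,j$, the inequality $v_i(A_i)\ge v_i(A_j)$ holds after deleting at most one item from $A_i\cup A_j$.

\subsection{Our results}

Our main result is Theorem~\ref{thm:main}. For arbitrary additive valuations and every interval family $\groups$, and in particular for every hierarchy, one can compute in polynomial time a picking order whose round robin allocation $A$ satisfies
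\[
w_G(A)\ \ge\ \AS(G)-40\Delta\qquad\text{for every } G\in\groups .
\]
If the items are all goods or all chores, then $A$ is also EF1. A second picking order gives the bound $160\Delta_G$, so that the loss of a group depends only on the values of its own members. For goods, this means that a group whose average share is large compared with $\Delta_G$ receives almost all of that share.

Both the choice of the share and the additive form of the guarantee are explained by the negative results of~\cite{FT}. Those for indivisible goods exclude a purely multiplicative guarantee. Those for divisible goods, applied to many copies of each item, exclude an additive guarantee with respect to the maximum valuation. Moreover, there are instances in which no group can be offered more than its average share. If all valuations are positive multiples of one another, then every fractional allocation that is proportional towards individuals gives each group $G$ exactly $\AS(G)$.

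Corollary~\ref{cor:entitlements} extends the group guarantee to arbitrary entitlements, with bounds $41\Delta$ and $161\Delta_G$. Corollary~\ref{cor:types} allows groups that cut across the hierarchy, if they are defined by a bounded number of types of agents. Some restriction of this kind is needed. Proposition~\ref{prop:three}, which adapts a known discrepancy lower bound, shows that three hierarchies can force a shortfall of $\Omega(\log n)$ items. Table~\ref{table:results} compares the bounds for goods.

\begin{table}[htb]
\centering
\begin{tabular}{|l|l|c|l|}
\hline
family & valuations & shortfall$/\Delta$ & source\\
\hline
one hierarchy & identical, restricted assignment & $\le 1$ & follows from~\cite{MS}\\
\hline
one hierarchy & general additive & $O(\min\{h,\log (nm)\})$ & follows from~\cite{BLRT}\\
\hline
one hierarchy & general additive & $\le 40$, with EF1 & Theorem~\ref{thm:main}\\
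\hline
three hierarchies & all values equal to 1 & $\Omega(\log n)$ & Proposition~\ref{prop:three}\\
\hline
\end{tabular}
\caption{Worst case shortfall from the average share, for indivisible goods. The height of the hierarchy is denoted by $h$.}
\label{table:results}
\end{table}

The proof cuts the line of agents into blocks, and gives each block evenly spaced positions in the picking order. This may cost each block one item, and a protected group may contain many blocks. So each block, other than the last one, has to recover its loss by exploiting the differences among its members. We arrange a block so that it is balanced with respect to the average preferences of its members. If this arrangement is also balanced with respect to their true preferences, we keep it. If it is not, then the error exhibits a profitable trade inside the block. We show that this trade can be completed to a new balanced arrangement that recovers the loss, even after one agent is removed from the block. Hence the block can shrink until it has both properties.

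\subsection{Related work}

\subsubsection*{Fairness towards groups and their members}

The model and the suggestion to use average valuations are due to Feige and Tahan~\cite{FT}. Scarlett, Teh and Zick~\cite{STZ} study two levels, namely individuals and disjoint groups. For additive valuations over goods, they obtain EF1 for individuals together with a $\frac13$ approximation to weighted EF1 between groups, where a group evaluates other bundles by its average valuation. Deligkas et al.~\cite{DFIMM} study other envy based notions for two levels.

Lucet, Benabbou, Beynier and Maudet~\cite{LBBM} consider envy between sibling groups in hierarchies of arbitrary height. For average valuations (their \emph{agnostic} notion), they show that weighted EF1 allocations need not exist, and that their multilevel version of round robin gives no constant approximation. Our guarantee for groups is share based, and does not bound envy between groups. Hierarchies with identical items are studied as multi-level apportionment in~\cite{SSW}.

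\subsubsection*{Rounding fractional allocations}

A fractional allocation can be rounded so that every individual loses at most one item~\cite{LST,BCKM}. The theorem of Budish, Che, Kojima and Milgrom~\cite{BCKM} can also preserve, up to one, the \emph{number} of items of each group in a hierarchy. In the restricted assignment case, where each good has the same value for all agents who want it, group welfare can be written as a flow. The theorem of Morell and Skutella~\cite{MS} on unsplittable flows with lower bounds then gives a loss of at most $\Delta$ per group. This representation is not available when agents assign different positive values to the same item.

For general valuations, the closest result that we know is by B\'erczi, Liu, Reis and Tarnawski~\cite{BLRT}. They round a fractional basis of a matroid with $N$ elements so that all weighted prefix sums change by at most $O(\log N)$ times the largest weight. Applied to the agent--item pairs, listed agent by agent, this gives a shortfall of $O(\log(nm))\Delta$ for all intervals. Their matroid version of the Beck--Fiala theorem gives $O(h)\Delta$ for a hierarchy of height $h$. They conjecture that the logarithm can be replaced by a constant, extending a conjecture of Bansal, Rohwedder and Svensson~\cite{BRS} (see also~\cite{LR}). These results and conjectures concern arbitrary fractional solutions and errors in both directions. We do not prove the conjectures. We obtain a constant for equal division, in the direction that matters for fairness.

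Some of our tools are standard. Replacing valuations by sorted ones is due to Bouveret and Lema\^itre~\cite{BL}. Lemmas~\ref{lem:cyclic} and~\ref{lem:halving} are one dimensional forms of the Steinitz lemma and of greedy sign balancing (see~\cite{Barany}). The way in which we interleave blocks is Jefferson's method of apportionment.

\subsection{Notation and terminology}

\begin{itemize}
\item $[k]$ denotes $\{1,\dots,k\}$. Agents are denoted by $i,j$ and items by $e$.
\item An \emph{interval} is a set of consecutively numbered agents. A \emph{prefix} or a \emph{suffix} of an interval is an initial or a final part of it, possibly empty. These words always refer to the numbering of the agents, and never to the picking order.
\item The \emph{imbalance} of a sequence of real numbers is the largest absolute value of a sum of consecutive terms. The empty sequence has imbalance~0.
\end{itemize}

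\section{Detailed results and their proofs}

\subsection{Preliminaries}

A function $f:(0,1]\to\mathbb{R}$ is \emph{standard} if it is non-increasing, $\int_0^1 f=0$, and every two of its values differ by at most~1. An average of standard functions is standard. In our application, $f(x)$ is a lower bound on what an agent gets beyond her proportional share, when her relative position in the picking order is $x$.

\begin{fact}\label{fact:standard}
Let $f$ and $\tilde f$ be standard, and let $L$ be a positive integer.
\begin{enumerate}
\item[(a)] $|f(x)-\tilde f(x)|\le 1$ for every $x\in(0,1]$.
\item[(b)] $-1\le\sum_{s=1}^L f(s/L)\le 0$.
\end{enumerate}
\end{fact}

\begin{proof}
We have $f(x)=\int_0^1(f(x)-f(y))\,dy$. The integrand is in $[-1,0]$ for $y<x$ and in $[0,1]$ for $y>x$. Hence $f(x)\in[-x,1-x]$, and the same holds for $\tilde f(x)$. This gives (a).

The average of $f$ on $(\frac{s-1}{L},\frac sL]$ is at least $f(s/L)$, and exceeds it by at most the decrease of $f$ on this range. The $L$ averages sum to~0, and the decreases sum to at most~1. This gives (b).
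\end{proof}

\begin{lemma}\label{lem:cyclic}
Consider $\ell$ real numbers with average $\bar z$, every two of which differ by at most~1. They can be arranged on a cycle so that for every $k\le\ell$, the sum of any $k$ consecutive numbers is within~1 of $k\bar z$.
\end{lemma}

\begin{proof}
Subtract $\bar z$ from all numbers. They now sum to~0 and lie in a range $[-\beta,\alpha]$ with $\alpha,\beta\ge0$ and $\alpha+\beta\le1$. List them one at a time. Take a non-negative number if the current sum is at most~0, and a negative number otherwise. Such a number remains, because the total is~0. All partial sums stay in $[-\beta,\alpha]$. As the total is~0, every sum of cyclically consecutive numbers is a difference of two partial sums.
\end{proof}

\begin{lemma}\label{lem:halving}
Consider a sequence of length $\ell$ and imbalance at most $\tau$, whose terms lie in a range of length~1 that contains~0. It can be partitioned into two subsequences, each of length at most $\lceil\ell/2\rceil$ and imbalance at most $\frac\tau2+1$.
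\end{lemma}

\begin{proof}
If $\ell$ is odd, append a zero, and delete it at the end. Cut the sequence into consecutive pairs, and put one term of each pair in each subsequence. Let $W_j$ be the sum of the first $j$ pairs, and let $Z_j$ be the sum of the first $j$ terms of the first subsequence minus that of the second. The terms of a pair differ by at most~1, and we are free to choose the sign of $Z_j-Z_{j-1}$. Hence we can keep $|Z_j|\le1$ for all $j$. A sum of consecutive terms of either subsequence has the form $\frac12(W_{j'}-W_j)\pm\frac12(Z_{j'}-Z_j)$, so its absolute value is at most $\frac\tau2+1$.
\end{proof}

\subsection{Choosing the Positions}

Let $I$ be a set of agents. A vector $(x_i)_{i\in I}$ with entries in $(0,1]$ is \emph{feasible} if for every $t\in(0,1]$, at most $t|I|$ of its entries are at most $t$. Feasible vectors for disjoint sets of agents combine into a feasible vector for their union.

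\begin{theorem}\label{thm:positions}
For all standard functions $f_1,\dots,f_n$ there is a feasible vector $(x_1,\dots,x_n)$ such that
\[
\sum_{i\in J}f_i(x_i)\ge-40\qquad\text{for every interval } J\subseteq[n].
\]
It can be computed in polynomial time from the values $f_i(s/L)$ for $1\le s\le L\le n$.
\end{theorem}

We prove the theorem after introducing some notation and three lemmas. A \emph{block} is a non-empty interval $I$. A block with $L$ agents has $L$ \emph{slots}, where slot $s\in[L]$ stands for the position $s/L$. For $i\in I$ and $s\in[L]$ define
\begin{align*}
F&=\frac1L\sum_{i\in I}f_i, &
\mu_i&=\frac1L\sum_{s=1}^L f_i(s/L), &
\mu&=\frac1L\sum_{s=1}^L F(s/L),\\
p_s&=F(s/L)-\mu, &
g_{i,s}&=f_i(s/L)-p_s, &
d_{i,s}&=g_{i,s}-\mu_i.
\end{align*}
We call $p_s$ the \emph{price} of slot $s$, and $g_{i,s}$ the \emph{gain} of agent $i$ from this slot. By Fact~\ref{fact:standard}(b), all of $\mu_i$ and $\mu$ lie in $[-\frac1L,0]$. The following properties hold.

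\begin{enumerate}
\item[(P1)] The prices are non-increasing, sum to~0, and differ from each other by at most~1. In particular $p_1\ge0$, and the prices lie in a range of length~1 that contains~0.
\item[(P2)] $g_{i,s}=f_i(s/L)-F(s/L)+\mu\le1$, by Fact~\ref{fact:standard}(a).
\item[(P3)] $d_{i,s}\ge g_{i,s}$, and every row and every column of the matrix $(d_{i,s})$ sums to~0. For the columns, note that $\sum_{i\in I}\mu_i=L\mu$.
\end{enumerate}

A \emph{placement} for $I$ is an injective map $\rho:R\to[L]$, where $R\subseteq I$. It is \emph{complete} if $R=I$. Its \emph{value} is $\val(\rho)=\sum_{i\in R}f_i(\rho(i)/L)$, its \emph{price} is $p(\rho)=\sum_{i\in R}p_{\rho(i)}$, and its \emph{gain} is $g(\rho)=\sum_{i\in R}g_{i,\rho(i)}$. Thus $\val(\rho)=p(\rho)+g(\rho)$. We also write
\[
d(\rho)=\sum_{i\in R}d_{i,\rho(i)},\qquad d(R,S)=\sum_{i\in R}\sum_{s\in S}d_{i,s}\quad\text{for } S\subseteq[L].
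\]
A complete placement $\pi$ has price~0, and therefore
\begin{equation}\label{eq:value}
\val(\pi)=d(\pi)+\sum_{i\in I}\mu_i\ \ge\ d(\pi)-1.
\end{equation}

The \emph{imbalance} of $\rho$ is that of the sequence $(p_{\rho(i)})_{i\in R}$, listed in increasing order of $i$. A complete placement is \emph{balanced} if its restriction to every prefix of $I$ has price in $[-6.5,\,6.5]$. The same then holds for every suffix, and the imbalance of the placement is at most~13.

The first lemma completes a placement in a balanced way.

\begin{lemma}\label{lem:complete}
Let $\rho$ be a placement with domain $R$, image $S$ and imbalance at most $5.5$, where $k=|R|<L$. Then $\rho$ extends to a balanced complete placement $\pi$ with
\[
d(\pi)\ \ge\ d(\rho)+\frac{d(R,S)}{L-k}.
\]
\end{lemma}

\begin{proof}
Let $\bar R=I\setminus R$ and $\bar S=[L]\setminus S$. Arrange $\bar S$ on a cycle by applying Lemma~\ref{lem:cyclic} to its prices. Choose a starting point on the cycle, and give consecutive slots to the agents of $\bar R$, in increasing order. This defines $L-k$ extensions of $\rho$.

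Each extension is balanced. To see this, let $P$ be a prefix of $I$ that contains a fraction $\theta$ of the agents of $\bar R$. Let $\alpha$ and $\beta$ be the prices of the restrictions of $\rho$ to $R\cap P$ and to $R\setminus P$. Then $|\alpha|,|\beta|\le5.5$, and the prices of $\bar S$ sum to $-(\alpha+\beta)$. Hence the price of the restriction to $P$ is within~1 of
\[
\alpha-\theta(\alpha+\beta)=(1-\theta)\alpha-\theta\beta\in[-5.5,\,5.5].
\]

If the starting point is uniformly random, each agent of $\bar R$ gets a uniformly random slot of $\bar S$. So the average of $d(\pi)$ over the extensions is $d(\rho)+d(\bar R,\bar S)/(L-k)$. By (P3), $d(\bar R,\bar S)=-d(\bar R,S)=d(R,S)$. We take the best extension.
\end{proof}

The second lemma shows that a gain for a small part of a block can be turned into a gain for the whole block. Either the other agents lose little when this part takes its slots, or else it is profitable to move this part to other slots.

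\begin{lemma}\label{lem:trade}
Suppose that $I$ has a placement $\rho$ of at most $L/3$ agents, with imbalance at most $5.5$ and gain at least~2. Then $I$ has a balanced complete placement of non-negative value.
\end{lemma}

\begin{proof}
By~\eqref{eq:value}, it suffices to find a balanced complete placement $\pi$ with $d(\pi)\ge1$. Let $R$ and $S$ be the domain and image of $\rho$, let $k=|R|$ and $\bar S=[L]\setminus S$, and set
\[
y=-\frac{d(R,S)}{L-k}=\frac{d(R,\bar S)}{L-k}.
\]
By (P3), $d(\rho)\ge2$. If $y\le1$, then Lemma~\ref{lem:complete} gives $d(\pi)\ge2-y\ge1$, as needed.

Suppose now that $y>1$. Arrange $\bar S$ on a cycle as in Lemma~\ref{lem:cyclic}. For each of the $L-k$ starting points $r$, let $\rho_r$ give $k$ consecutive slots of the cycle to the agents of $R$, in increasing order, and let $S_r$ be its image. The total price of $\bar S$ is $-p(\rho)$, so the imbalance of $\rho_r$ is at most
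\[
1+\frac{k}{L-k}\,|p(\rho)|\ \le\ 1+\frac{5.5}{2}\ \le\ 5.5 .
\]
For a uniformly random $r$, each agent of $R$ gets a uniformly random slot of $\bar S$, and each slot of $\bar S$ is in $S_r$ with probability $\frac{k}{L-k}$. Hence $\mathbb{E}[d(\rho_r)]=y$ and $\mathbb{E}[d(R,S_r)]=ky$. For some $r$ we therefore have
\[
d(\rho_r)+\frac{d(R,S_r)}{L-k}\ \ge\ y+\frac{ky}{L-k}\ >\ 1 .
\]
Apply Lemma~\ref{lem:complete} to this $\rho_r$.
\end{proof}

The third lemma shows that a large gain on an interval survives the removal of an agent from the block.

\begin{lemma}\label{lem:shrink}
Let $\pi$ be a balanced complete placement for $I$, and suppose that its restriction to some interval $J\subseteq I$ has gain greater than~13. Let $I'$ be obtained from $I$ by deleting its last agent. Then $I'$ is non-empty, and it has a balanced complete placement of non-negative value.
\end{lemma}

\begin{proof}
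By (P2), $L\ge14$. Let $\ell$ be the last agent of $I$. We use primes for the quantities associated with $I'$, which has $L-1$ slots. We match slot $s\ge2$ of $I$ with slot $s-1$ of $I'$, whose position $t_s=\frac{s-1}{L-1}$ satisfies
\begin{equation}\label{eq:interlace}
\frac{s-1}{L}\ \le\ t_s\ \le\ \frac sL .
\end{equation}

{\bf Comparing the prices.} Set $p'_0=0$, and let $\delta_s=p'_{s-1}-p_s$ for $s\in[L]$. We claim that
\begin{equation}\label{eq:prices}
\Big|\sum_{s\in T}\delta_s\Big|\le3\qquad\text{for every } T\subseteq[L].
\end{equation}
By (P1), $\delta_1=-p_1\le0$. We have $F'-F=\frac1L(F'-f_\ell)$, and this is at most $\frac1L$ everywhere by Fact~\ref{fact:standard}(a). Hence for $s\ge2$,
\begin{align*}
\delta_s&=\big(F(t_s)-F(s/L)\big)+\big(F'(t_s)-F(t_s)\big)+(\mu-\mu')\\
&\le\Big(F\big(\tfrac{s-1}{L}\big)-F\big(\tfrac sL\big)\Big)+\frac1L+\frac1{L-1}.
\end{align*}
These $L-1$ upper bounds are non-negative, and their sum is at most~3. So $\sum_{s\in T}\delta_s\le3$ for every $T$. As $\sum_{s\in[L]}\delta_s=0$, applying this to the complement of $T$ completes the proof of~\eqref{eq:prices}.

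{\bf Moving to the smaller block.} Let $R=J\setminus\{\ell,\pi^{-1}(1)\}$, and define a placement for $I'$ by $\rho(i)=\pi(i)-1$ for $i\in R$. A set of consecutive members of $R$ is an interval $K\subseteq I'$, possibly with the agent $\pi^{-1}(1)$ omitted. Since $p'_0=0$, in both cases its price is $\sum_{i\in K}(p_{\pi(i)}+\delta_{\pi(i)})$. By~\eqref{eq:prices}, the imbalance of $\rho$ is at most $13+3=16$.

By~\eqref{eq:interlace} and monotonicity, $f_i(t_s)\ge f_i(s/L)$, and hence $g'_{i,s-1}\ge g_{i,s}-\delta_s$. At most two agents were deleted from $J$, and by (P2) each had gain at most~1. Using~\eqref{eq:prices} again, we get $g'(\rho)>13-2-3=8$.

{\bf Reducing the imbalance.} Apply Lemma~\ref{lem:halving} to the sequence of prices of $\rho$, and then to each of the two resulting subsequences. The bound on the imbalance drops from 16 to 9, and then to $5.5$. This splits $\rho$ into four placements for $I'$, each with at most $\lceil\frac{L-1}{4}\rceil\le\frac{L-1}{3}$ agents (here we use $L-1\ge9$). One of the four has gain at least~2. Apply Lemma~\ref{lem:trade} to this placement and the block $I'$.
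\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positions}]
We partition $[n]$ into blocks from left to right. As long as some agents remain, we perform the following steps.

\begin{enumerate}
\item Let $I$ consist of all remaining agents. Apply Lemma~\ref{lem:complete} to the empty placement. This gives a balanced complete placement $\pi$ with $d(\pi)\ge0$, so $\val(\pi)\ge-1$ by~\eqref{eq:value}.
\item While $\pi$ has gain greater than~13 on some prefix or suffix of $I$, delete the last agent from $I$, and replace $\pi$ by the placement provided by Lemma~\ref{lem:shrink}.
\item Make $I$ a block of the partition, and set $x_i=\pi(i)/|I|$ for $i\in I$. The agents deleted in Step~2 are those that remain.
\end{enumerate}

Step~2 terminates with a non-empty block, because $I$ shrinks in every iteration and never becomes empty. Lemma~\ref{lem:shrink} is applied at most $n^2$ times in total. Each application involves only greedy constructions and a search over starting points on a cycle, so the running time is polynomial. On a block with $L$ agents, the entries of $x$ are $\frac1L,\frac2L,\dots,1$ in some order. Hence $x$ is feasible on every block, and therefore on $[n]$.

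Call $\sum_{i\in K}f_i(x_i)$ the value of a set $K$ of agents. The partition has two properties.
\begin{itemize}
\item Every block other than the last one was shrunk at least once, and so it has non-negative value. The last block has value at least $-1$.
\item Every prefix or suffix of a block has gain at most 13 and price at most $6.5$, and so it has value at most $19.5$.
\end{itemize}
Let $J$ be a non-empty interval, and let $U$ be the union of the blocks that intersect it. The value of $U$ is at least $-1$. We obtain $J$ from $U$ by removing a prefix of its first block and a suffix of its last block, and these two sets are disjoint. Hence the value of $J$ is at least $-1-2\cdot19.5=-40$.
\end{proof}

\subsection{Goods and Chores}

\begin{theorem}\label{thm:main}
Consider an instance with additive valuations in which $\groups$ is an interval family, for example a hierarchy. Each of the following can be computed in polynomial time.
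\begin{enumerate}
\item[(a)] A picking order whose round robin allocation $A$ satisfies $w_G(A)\ge\AS(G)-40\Delta$ for every $G\in\groups$.
\item[(b)] A picking order whose round robin allocation $A$ satisfies $w_G(A)\ge\AS(G)-160\Delta_G$ for every non-empty $G\in\groups$.
\end{enumerate}
In both cases every agent $i$ gets at least $\frac1n v_i(\items)-\Delta_i$. If the items are all goods or all chores, then $A$ is EF1.
\end{theorem}

\begin{proof}
Dummy items change neither the shares nor the numbers $\Delta_i$, so we may assume that $n$ divides $m$. Let $v_i^{(1)}\ge\dots\ge v_i^{(m)}$ be the values of the items for agent $i$. For $s\in[n]$ define
\[
u_i(s)=\sum_{r=0}^{m/n-1}v_i^{(rn+s)}-\frac1n v_i(\items).
\]
When agent $i$ makes the $t$-th pick of the procedure, only $t-1$ items have been taken, so her pick is worth at least $v_i^{(t)}$. Hence, if her place in the picking order is $s_i$, then
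\begin{equation}\label{eq:pick}
v_i(A_i)\ \ge\ \frac1n v_i(\items)+u_i(s_i).
\end{equation}
The function $u_i$ is non-increasing and its values sum to~0. Since $v_i^{(rn+n)}\ge v_i^{(rn+n+1)}$ for $r<\frac mn-1$, we also have $u_i(1)-u_i(n)\le v_i^{(1)}-v_i^{(m)}\le\Delta_i$. In particular $u_i(s)\ge-\Delta_i$, which proves the bound for individual agents.

Let $\phi_i(x)=u_i(\lceil nx\rceil)$ for $x\in(0,1]$. Then $\phi_i/c$ is standard for every $c>0$ with $c\ge\Delta_i$. Given a feasible vector $(x_1,\dots,x_n)$, let the agents pick in non-decreasing order of $x_i$, breaking ties arbitrarily. By feasibility, $s_i\le|\{j:x_j\le x_i\}|\le nx_i$. So $u_i(s_i)\ge\phi_i(x_i)$, and~\eqref{eq:pick} gives, for every group $G$,
\begin{equation}\label{eq:group}
w_G(A)\ \ge\ \AS(G)+\sum_{i\in G}\phi_i(x_i).
\end{equation}

For (a) we may assume that $\Delta>0$. Apply Theorem~\ref{thm:positions} to the functions $\phi_i/\Delta$, and use~\eqref{eq:group}.

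For (b), let $\agents_k=\{i:2^{k-1}<\Delta_i\le2^k\}$ for every integer $k$. Apply Theorem~\ref{thm:positions} separately to each non-empty class $\agents_k$, with the inherited order and the functions $\phi_i/2^k$. Agents with $\Delta_i=0$ have $\phi_i=0$, and we take any feasible vector for them. Together these vectors form a feasible vector for $\agents$. A group $G\in\groups$ intersects each class in an interval of that class, so class $\agents_k$ contributes at least $-40\cdot2^k$ to the sum in~\eqref{eq:group}. If $\Delta_G=0$, the sum is~0. Otherwise, let $k^*$ be the largest index of a class that $G$ intersects. Then $2^{k^*}<2\Delta_G$, and the sum is at least
\[
-40\sum_{k\le k^*}2^k=-80\cdot2^{k^*}\ \ge\ -160\Delta_G .
\]

Finally, we recall why round robin is EF1. Agent $i$ values her pick in each round at least as much as the pick of agent $j$ in the next round. So if $e$ is the last pick of $i$ and $e'$ is the first pick of $j$, then $v_i(A_i\setminus\{e\})\ge v_i(A_j\setminus\{e'\})$. For goods we may put $e$ back, and for chores we may put $e'$ back.
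\end{proof}

\subsection{Entitlements and Crossing Groups}

\begin{corollary}\label{cor:entitlements}
Let the valuations be additive, let $\groups$ be an interval family, and let the agents have entitlements $b_i\ge0$ that sum to~1. One can compute in polynomial time an allocation $A$ with
\[
w_G(A)\ \ge\ \sum_{i\in G}b_i\,v_i(\items)-41\Delta\qquad\text{for every non-empty } G\in\groups .
\]
The same statement holds with $161\Delta_G$ in place of $41\Delta$.
\end{corollary}

\begin{proof}
Let $N=nm$. Round each $Nb_i$ up or down to an integer $c_i$, so that $\sum_i c_i=N$. Replace agent $i$ by $c_i$ consecutive copies. The copies of the members of a protected group form an interval. Apply Theorem~\ref{thm:main} to the $N$ copies, and give each agent the items of her copies. The average share of the copies of $G$ is $\sum_{i\in G}\frac{c_i}{N}v_i(\items)$. Since $|v_i(\items)|\le m\Delta_i$, it differs from $\sum_{i\in G}b_iv_i(\items)$ by at most $|G|\,m\Delta_G/N\le\Delta_G$.
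\end{proof}

We return to equal entitlements. The next corollary covers the situation, raised in~\cite{FT}, in which a few attributes such as gender cut across a hierarchy. It also protects the intersections of these attributes with the groups of the hierarchy.

\begin{corollary}\label{cor:types}
Let the valuations be additive, let $\groups$ be an interval family, and let the agents be partitioned into $q$ types. One can compute in polynomial time a picking order for which round robin gives $G\cap T$ a shortfall of at most $40q\Delta$, for every $G\in\groups\cup\{\agents\}$ and every union $T$ of types.
\end{corollary}

\begin{proof}
Renumber the agents type by type, keeping the original order within each type. Each set $G\cap T$ is now a disjoint union of at most $q$ intervals, and shortfalls add up over disjoint sets. Apply Theorem~\ref{thm:main}(a) to the family of all intervals.
\end{proof}

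When several deep hierarchies cross, no constant bound holds. The construction and the induction below are those of Newman, Neiman and Nikolov~\cite{NNN} for three permutations. We include the argument because an agent may get several items, so we need it for arbitrary odd integers in place of signs.

\begin{proposition}\label{prop:three}
For every $k\ge1$ there is an instance with $n=3^k$ agents, in which every item has value~1 for every agent and $\groups$ is a union of three hierarchies, such that in every allocation some protected group has shortfall at least $k/6$.
\end{proposition}

\begin{proof}
We define three orders on $3^k$ agents recursively, with indices taken modulo~3. For $k=0$ they are trivial. For $k\ge1$, split the agents into equal parts $B_0,B_1,B_2$. Order $t$ lists $B_t$, $B_{t+1}$ and $B_{t+2}$, each according to its own order $t$. The protected groups are the initial segments of the three orders. Those of each order form a hierarchy.

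Let $\chi$ assign an odd integer to each agent, let $\chi(P)=\sum_{i\in P}\chi(i)$, and let $\sigma$ be the total, which is odd. We claim that there are initial segments $P_0,P_1,P_2$ of the three orders, possibly empty, with
\[
\chi(P_0)+\chi(P_1)+\chi(P_2)\ \ge\ k+2+\sigma+\min\{\sigma,0\}.
\]
For $k=0$, take three full segments if $\sigma\ge1$, and three empty ones if $\sigma\le-1$. For $k\ge1$, let $\sigma_j=\chi(B_j)$, which is odd. Apply the induction hypothesis to $B_j$, and extend each of the three segments by the parts that precede $B_j$ in its order. This adds $2\sigma_{j-1}+\sigma_{j+1}$, so the resulting sum is at least
\[
k+1+\sigma+\sigma_{j-1}+\min\{\sigma_j,0\}.
\]
If at least two of $\sigma_0,\sigma_1,\sigma_2$ are positive, choose $j$ with $\sigma_{j-1},\sigma_j>0$. The last two terms then sum to at least~1. Otherwise choose $j$ with $\sigma_j,\sigma_{j+1}<0$. The last two terms then sum to $\sigma-\sigma_{j+1}\ge\sigma+1$. In both cases the claim follows.

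Let there be $m=\frac{n-1}{2}$ items. Given an allocation $A$, set $\chi(i)=1-2|A_i|$, so that $\sigma=1$. By the claim, some protected group $P$ has $\chi(P)\ge\frac k3+1$. Its shortfall is
\[
\frac{|P|(n-1)}{2n}-\frac{|P|-\chi(P)}{2}\ =\ \frac{\chi(P)}{2}-\frac{|P|}{2n}\ \ge\ \frac k6 . \qedhere
\]
\end{proof}

\section{Discussion, open questions, possible extensions}

With respect to the average share, indivisibility costs each group in a hierarchy a constant number of items, however deep the hierarchy is and however much the additive valuations differ. Our loss is measured as a multiple of the largest item, which is weaker than asking that a constant number of distinct items cover it. For goods, the guarantee is informative for groups whose share exceeds this loss. For small groups, the sum of the individual guarantees in Theorem~\ref{thm:main} may be better.

We have not optimized the constant~40. It cannot be smaller than~1, as shown by $n-1$ identical goods and $n$ protected individuals. We do not know whether every hierarchy admits an allocation in which each group $G$ has shortfall at most $\Delta_G$.

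Theorem~\ref{thm:main} and Proposition~\ref{prop:three} leave open the case of two arbitrary hierarchies. When all values equal~1, a shortfall of at most one item follows from~\cite{BCKM}. For general valuations our proof does not apply, since a group of the second hierarchy may cut through many blocks.

Two other extensions would be of interest. The first is a ``best of both worlds'' version, namely a distribution over picking orders that is proportional in expectation towards every agent, and in which every outcome gives every group in the hierarchy a constant shortfall. The second is to replace equal division by an arbitrary fractional allocation, as the conjecture of~\cite{BLRT} would allow for goods. Our proof uses equal division in Lemmas~\ref{lem:complete} and~\ref{lem:trade}, where every agent of a block may be given any of its slots.

\end{document}
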